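\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Near-Optimal Rate Allocation in Polynomial Time for Bounded-Density Wireless Networks With Unreliable Links and Heterogeneous Delay Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a polynomial-time scheduler that is arbitrarily close to optimal for single-hop traffic with heterogeneous deadlines and minimum delivery ratios. Links lose packets independently with fixed, known probabilities, and each transmission is acknowledged. The network is colocated, or consists of colocated cells in the plane with at most $\kappa$ cells per unit square. If the delivery requirements are strictly feasible, then for small $\epsilon$ the scheduler meets all of them and comes within $O(\epsilon)$ of the best weighted throughput. Its work per frame is $2^{\poly(\kappa/\epsilon)}$ times a fixed polynomial in the number of links and the frame length. The result extends to traffic without frames or advance notice of arrivals, provided the traffic is modulated by an observed finite Markov chain. In that case the polynomial depends on the largest delay bound and on the size of the traffic model. No arrival probabilities need to be known.
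\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper is about the computational cost of scheduling packets with different deadlines over unreliable wireless links. Hou, Borkar and Kumar \cite{HBK} introduced the frame-based model for such traffic. They showed that simple deficit-based priority rules are optimal for an access point when all packets arrive together and have the same deadline. Jaramillo and Srikant \cite{JS} connected deficits with Lagrange multipliers and treated general interference graphs.

Our starting point is the work of Jaramillo, Srikant and Ying \cite{JSY}, which allows different arrival times and deadlines within a frame. Their main result \cite[Theorem 1 and Corollaries 1--2]{JSY} is a scheduler that meets all quality of service (QoS) requirements, keeps the deficits at $O(1/\epsilon)$, and is within $O(\epsilon)$ of the optimal weighted throughput. It must be told the arrivals of each frame in advance. Moreover, with per-slot acknowledgments it maximizes over all adaptive policies in every frame, a dynamic program with exponentially many states. An efficient solution is given only for colocated links with identical arrival times and deadlines \cite[Theorem 2]{JSY}.

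Other work gives up either efficiency or near-optimality. Hou and Kumar \cite{HK} propose a heuristic for unreliable links with different deadlines. Deng, Wang, Chen and Zhao \cite{Deng} characterize and achieve the capacity region without synchronized frames, through a Markov decision process of exponential size. Low-complexity schedulers are compared by their efficiency ratio, the fraction of the capacity region that they are guaranteed to support. Kang, Wang, Jaramillo and Ying \cite{Kang} bound this ratio for the largest-deficit-first rule. For colocated networks with unknown Markov traffic, Tsanikidis and Ghaderi obtain $1-1/e$ with reliable links \cite{TG1}. They obtain $(q/(1-e^{-q})+1-q)^{-1}\le 1-1/e$ when all links succeed with probability $q$, and a little more than $1/2$ under general fading \cite{TG2}. Smaller backlogs for the same optimality gap are also known for structured problems \cite{HN}, but that work takes the maximization step as given.

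Approximation algorithms for adaptive policies have been developed in neighboring models. Examples are a polynomial-time scheme for a class of stochastic dynamic programs \cite{FLX}, a quasi-polynomial scheme for serving customers who leave at random \cite{Segev}, and constant factors for nonpreemptive selection with expirations \cite{XGP}. These models do not include retransmissions within individual time windows. To our knowledge, no polynomial-time scheduler with efficiency ratio arbitrarily close to one was known for unreliable links with heterogeneous deadlines, even for a single access point.

Our contributions are the following.
\begin{enumerate}
\item We give an efficient polynomial-time approximation scheme for the maximization over adaptive policies (Theorem \ref{thm:frame}). It applies to colocated networks and to networks of bounded density in the plane, with independent losses and arbitrary arrival times and deadlines.
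\item For these networks, under the strict feasibility condition of \cite{JSY}, we obtain exact QoS, an $O(\epsilon)$ gap and $O(1/\epsilon)$ time-average deficits with polynomial work per frame (Theorem \ref{thm:main}). The other two channel models of \cite{JSY} are covered as well.
\item We remove frames and advance notice of arrivals when the traffic is modulated by an observed finite Markov chain with unknown probabilities. The deficit bound becomes $O(1/\epsilon^2)$. For independent losses with fixed, known probabilities, this raises the efficiency ratio attainable in polynomial time from the constants above to $1-O(\epsilon)$.
\end{enumerate}
These are results about complexity. The dependence on $\epsilon$ is far too large for practical use, unlike that of the simple rules in \cite{Kang,TG1,TG2}. We also do not treat the time-varying success probabilities of \cite{TG2}.

Section \ref{sec:model} describes the model and Section \ref{sec:static} the optimization problem. Section \ref{sec:frame} reduces the problem of one frame to a small dynamic program. The scheduler and its guarantees appear in Section \ref{sec:online}, and the other channel models in Section \ref{sec:other}. Section \ref{sec:concl} concludes. The longer proofs are in the appendixes.

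\section{Network Model}
\label{sec:model}

There are $L$ links, partitioned into \emph{cells}. Links in the same cell interfere with each other. For two different cells, either every link of one interferes with every link of the other, or no such pair interferes. Each cell has a given position in the plane, and cells at distance greater than one do not interfere. The \emph{density} $\kappa$ is the largest number of cells in a square $[x,x+1)\times[y,y+1)$ with $x,y$ integers. A cell may contain any number of links. A colocated network has $\kappa=1$, and every interference graph can be represented with $\kappa\le L$.

Time is slotted. A packet $j$ that arrives in slot $r_j$ with deadline $\tau_j$ has \emph{window} $W_j=\{r_j,\ldots,\tau_j\}$, of length $D_j=|W_j|$. It is \emph{pending} during its window until it is delivered. Windows may overlap, even on one link. In each slot a central scheduler picks non-interfering links and attempts one pending packet on each. An attempt on link $l$ succeeds with known probability $\bar c_l>0$, independently of everything else. The outcome is learned at the end of the slot.

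We consider two kinds of traffic.
\begin{enumerate}
\item \emph{Framed traffic.} As in \cite{JSY}, time is divided into frames of $T$ slots and every window lies within a frame. The arrivals and deadlines of a frame are revealed at its start. They are independent and identically distributed across frames, with an unknown distribution, and the number of arrivals has finite variance.
\item \emph{Markov traffic.} An irreducible Markov chain $z(t)$ on a finite set $\cZ$ is observed at the start of each slot. Given the chain, every link independently receives a batch of packets in every slot. The batch specifies a number of packets, possibly zero, and their window lengths, which are at most $D$. It is drawn from a finite list, with probabilities that depend on the link and on $z(t)$. The scheduler knows $\cZ$ and $D$, but neither the transition probabilities nor the batch probabilities. It learns of a packet only when the packet arrives.
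\end{enumerate}
The \emph{size} of the system is $L+T$ for framed traffic. For Markov traffic it is $L+D+|\cZ|$ plus the total length of the lists, written out packet by packet. Arithmetic operations, roundings, logarithms and coin tosses each count as one operation.

\section{Static Problem Formulation}
\label{sec:static}

All rates are per slot. Link $l$ has arrival rate $\lambda_l$ and tolerates a loss fraction $p_l$. It therefore needs the delivery rate $\beta_l=\lambda_l(1-p_l)$, which we assume is positive.

The \emph{capacity region} $\cC$ is the set of $\mu\in\mathbb{R}_+^L$ for which some scheduler satisfies
\[
\liminf_{n\to\infty}\frac1n E[\text{deliveries on link $l$ in slots }1,\ldots,n]\ge\mu_l\quad\text{for all } l .
\]
Such a scheduler makes the observations described in Section \ref{sec:model}, but it may know all distributions and use unlimited computation. For a given $w\in\mathbb{R}_+^L$, the benchmark is
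\begin{equation}
\label{eq:static}
W^*=\sup\{w\cdot\mu:\ \mu\in\cC,\ \mu\ge\beta\}.
\end{equation}
For framed traffic this is the static problem of \cite{JSY}, divided by $T$. We use the same strict feasibility condition as that paper:
\begin{equation}
\label{eq:slater}
(1+\Delta)\beta\in\cC\quad\text{for some }\Delta\in(0,1].
\end{equation}

\section{Decomposition of the Frame Problem}
\label{sec:frame}

Dualizing the constraints $\mu\ge\beta$ in \eqref{eq:static}, as in \cite{JSY}, leaves the task of maximizing an expected weighted number of deliveries in one frame. We state this task in a form that covers both kinds of traffic.

\begin{definition}
A \emph{frame problem} has slots $1,\ldots,T$ and a finite Markov chain with a given initial state and given transition probabilities. Conditionally on the chain, each link independently draws a batch in each slot from an explicit list, with given probabilities that depend on the link, slot and state. Packet $j$ has a window $W_j\subseteq\{1,\ldots,T\}$, a success probability $q_j\in(0,1]$ and a reward $v_j\ge0$. A \emph{policy} observes the states, batches and outcomes as they occur, and may toss private coins. It earns $v_j$ for every attempt on $j$, successful or not. The expected total reward of a policy $\sigma$ is $\val(\sigma)$, and its maximum is $\OPT$. $\hfill\diamond$
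\end{definition}

If packets of link $l$ have $q_j=\bar c_l$ and $v_j=\pi_l\bar c_l$, then the value of a policy is its expected number of deliveries weighted by $\pi$.

We will often let one policy \emph{simulate} another. If an attempt of the simulated policy is not carried out, its outcome is supplied by a private coin with the correct bias. The simulated policy then runs with its usual law. In every problem derived below, policies still observe the whole original arrival process, including packets that have been deleted.

\subsection{Thinning}

We begin with a frame problem $\cA$ whose packets fall into $K$ \emph{classes}. All packets of class $i$ belong to one cell and have the same reward $v_i$. Their windows and success probabilities are arbitrary. Fix $\delta\in(0,1/2]$ and set
\begin{equation}
\label{eq:par}
P=\lceil 2K/\delta\rceil,\qquad M=10^4P^2,\qquad N=32PM^2,\qquad \gamma=N^{-2}.
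\end{equation}

The \emph{load} of packet $j$ is $\rho_j=1/(q_jD_j)$, its mean number of attempts until success divided by its window length. Let $\Lambda_i(t)$ be the total load of the class-$i$ packets whose windows contain $t$. All our errors will be charged to the following lower bound on the optimum.

\begin{lemma}
\label{lem:load}
In any frame problem with classes, $v_i\,E\sum_t\min\{1,\Lambda_i(t)\}\le4\,\OPT$ for every class $i$. $\hfill\diamond$
\end{lemma}

Call a packet of $\cA$ \emph{loose} if $q_jD_j>M$, and \emph{tight} otherwise. A good policy may have to keep track of many loose packets at once. We replace them by a few packets that are harder to deliver.

\begin{definition}
The \emph{thinned problem} $\cA'$ keeps each loose packet independently with probability $M\rho_j$, and deletes it otherwise. A kept loose packet has the same window and reward as before, but success probability $M/D_j$. Tight packets are unchanged. $\hfill\diamond$
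\end{definition}

\begin{lemma}
\label{lem:thin}
A policy $\sigma$ for either of $\cA$ and $\cA'$ can be converted into a policy for the other, with value at least
\[
(1-\delta)\val(\sigma)-\delta\,\OPT(\cA).
\]
The new policy runs $\sigma$ once and makes polynomially many further operations. $\hfill\diamond$
\end{lemma}

The conversion uses $\sigma$ to decide \emph{when} a loose packet of each class is served. It decides \emph{which} one by the earliest-deadline rule. The reward of that rule is given by a minimum vertex cover, and we show that thinning nearly preserves all covers at once. This is in the spirit of cut sparsification by sampling \cite{BK}.

\subsection{Bounded Buffers}

From now on in this section, $q_j$ denotes the success probability in $\cA'$, so $q_jD_j\le M$ for every packet. Let $g_j$ be the largest power of two not exceeding $\max\{1,\gamma D_j\}$, and let $\hat\tau_j=g_j\lfloor\tau_j/g_j\rfloor$. Let $\hat q_j$ be the smallest number of the form $(1+\gamma)^{-s}$, $s=0,1,\ldots$, that is at least $\max\{q_j,\gamma/T\}$. Then
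\begin{equation}
\label{eq:round}
0\le\tau_j-\hat\tau_j\le\gamma D_j,\qquad 0\le(\hat q_j-q_j)D_j\le\gamma M,\qquad \hat q_jD_j\le2M .
\end{equation}
For the middle bound, note that $\hat q_j-q_j\le\gamma q_j$ if $q_j\ge\gamma/T$, and $\hat q_j\le2\gamma/T$ otherwise. We call $(\hat\tau_j,\hat q_j)$ the \emph{label} of $j$.

\begin{definition}
The \emph{buffered problem} $\cA''$ has the arrivals of $\cA'$ and one buffer per class. New packets are inserted one at a time at the start of their arrival slot. Whenever a buffer holds $N+1$ packets, one with the lexicographically smallest label is \emph{evicted}. Only buffered packets can be attempted. An attempt on $j$ earns its reward and removes $j$ with probability $\hat q_j$. If $j$ is still present at the end of slot $\hat\tau_j$, it \emph{expires}. $\hfill\diamond$
\end{definition}

\begin{lemma}
\label{lem:buffer}
Every policy for $\cA''$ can be run in $\cA'$ with the same value, and $\OPT(\cA'')\ge(1-\delta)\OPT(\cA')$. An optimal policy for $\cA''$ can be computed with a number of operations that is $2^{\poly(K/\delta)}$ times a polynomial in the size of $\cA$. $\hfill\diamond$
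\end{lemma}

A general frame problem can be split into problems with $\poly(\kappa/\delta)$ classes. For this we apply the shifting technique of Hochbaum and Maass \cite{HM} to the plane, and also to the scale of rewards, as Gupta and Peng \cite{GP} do for matchings. The result is as follows.

\begin{theorem}
\label{thm:frame}
For every $\epsilon\in(0,1)$ and every frame problem on a network of density $\kappa$, there is a policy of value at least $(1-\epsilon)\OPT$ that can be computed and run with $2^{\poly(\kappa/\epsilon)}n_0^{O(1)}$ operations. Here $n_0$ is the sum of $L$, $T$, the number of states and the total length of the lists. The exponent of $n_0$ is an absolute constant. $\hfill\diamond$
\end{theorem}

With $T=1$ the frame problem contains the maximum independent set problem. Such a scheme therefore cannot be expected to run in polynomial time on all interference graphs.

\section{Online Algorithm and Its Convergence Analysis}
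\label{sec:online}

\subsection{Scheduler}

Fix $\epsilon\in(0,1/8]$. For Markov traffic the scheduler creates its own frames. Their length $T$ is the smallest prime greater than $\max\{D/\epsilon,|\cZ|\}$, and windows are cut off at the end of the frame in which they begin. The region $\cC$ and the benchmark $W^*$ are not subject to this truncation.

We use the deficit counters of \cite{JS,JSY}, starting from $d(1)=0$. In frame $k$ the scheduler does the following.
\begin{enumerate}
\item It sets $\pi_l(k)=Tw_l/\epsilon+d_l(k)$. It forms the frame problem in which packets of link $l$ have $q_j=\bar c_l$ and $v_j=\pi_l(k)\bar c_l$.
\item It runs the policy of Theorem \ref{thm:frame} with accuracy $\epsilon/2$.
\item It updates
\[
d_l(k+1)=[d_l(k)+\tilde a_l(k)-I_l(k)]^+ .
\]
Here $I_l(k)$ and $a_l(k)$ are the numbers of deliveries and arrivals on link $l$ in the frame, and $\tilde a_l(k)$ is binomial with parameters $a_l(k)$ and $1-p_l$.
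\end{enumerate}

For framed traffic, the arrivals in step 1 are the revealed ones and are thus deterministic. At most $T$ packets with a given link and window need to be kept, so the instance has size polynomial in $L$ and $T$.

For Markov traffic, step 1 starts from the current state and uses the empirical transition and batch frequencies of the earlier frames. If these are not yet defined, or if an event of empirical frequency zero occurs, the scheduler idles for the rest of the frame.

\subsection{Convergence Results}

Define the average deficit and the average delivery rate over $n$ frames by
\[
\bar d(n)=\frac1n\sum_{k=1}^nE[d(k)],\qquad \bar I(n)=\frac1{nT}\sum_{k=1}^nE[I(k)] .
\]
The next lemma is a drift-plus-penalty bound of the kind used in \cite{NML,JS,JSY}, adapted to approximate maximization and Markov traffic.

\begin{lemma}
\label{lem:drift}
There is a constant $B$, depending only on the traffic, such that for every $\epsilon\in(0,1/8]$ and $\mu\in\cC$, as $n\to\infty$,
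\begin{equation}
\label{eq:drift}
\frac{E\|d(n+1)\|^2}{4nT}+\bar d(n)\cdot[(1-2\epsilon)\mu-\beta]+\frac T\epsilon\,w\cdot[(1-2\epsilon)\mu-\bar I(n)]\le BT+o(1).
\end{equation}
$\hfill\diamond$
\end{lemma}

Together with Theorem \ref{thm:frame}, it gives our main result.

\begin{theorem}
\label{thm:main}
Consider a network of density $\kappa$ as in Section \ref{sec:model}, with framed or Markov traffic. Suppose that \eqref{eq:slater} holds and $0<\epsilon\le\Delta/8$. Then the scheduler has the following properties.
\begin{enumerate}
\item All QoS requirements are met: $\liminf_n\bar I_l(n)\ge\lambda_l(1-p_l)$ for every $l$.
\item The objective is within $O(\epsilon)$ of optimal:
\[
\limsup_{n\to\infty}\,[W^*-w\cdot\bar I(n)]\le\Big(B+\frac{6W^*}{\Delta}\Big)\epsilon .
\]
\item The deficits satisfy
\[
\limsup_{n\to\infty}\sum_l\bar d_l(n)\le\frac{2T}{\Delta\min_l\beta_l}\Big(B+\frac{w\cdot\lambda}{\epsilon}\Big).
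\]
This is $O(1/\epsilon)$ for framed traffic and $O(1/\epsilon^2)$ for Markov traffic.
\item The number of operations per frame is at most $2^{\poly(\kappa/\epsilon)}$ times a fixed polynomial in the size of the system. $\hfill\diamond$
\end{enumerate}
\end{theorem}

The scheduler does not use $\Delta$. Taking $\Delta=8\epsilon$ gives its efficiency ratio.

\begin{corollary}
For fixed $\kappa$ and $\epsilon\le1/8$, the scheduler runs in polynomial time and supports every positive requirement vector in $\cC/(1+8\epsilon)$ with bounded time-average deficits. $\hfill\diamond$
\end{corollary}

\section{Known Channel State and Per-Frame Feedback}
\label{sec:other}

Two more channel models are studied in \cite{JSY}. In both, traffic is framed and different batches on the same link have disjoint windows. All packets of a batch share one window. The state $c_l$ of link $l$ is constant during a frame, and the states are independent and identically distributed across frames and independent of the arrivals.

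With a \emph{known channel state}, the integer $c_l$ is revealed at the start of the frame, and link $l$ can deliver $c_l$ packets per slot. Ignore links with $c_l=0$. Split every other batch into bundles of $c_l$ packets and at most one smaller bundle, and keep the $T$ largest. Treat a bundle as one packet with $q_j=1$ and reward $\pi_l$ times its size. Any $s$ slots in the window can carry the $s$ largest bundles and no more packets than that. Hence this frame problem has the correct optimum.

With \emph{per-frame feedback}, $c_l$ is Bernoulli with known mean $\bar c_l$ and is learned only after the frame. A second attempt on a packet is then useless, so we take $q_j=1$ and $v_j=\pi_l\bar c_l$.

In both cases the value of a policy is again its expected weighted number of deliveries. The proofs of Lemma \ref{lem:drift} and Theorem \ref{thm:main} use nothing else about the channel.

\begin{corollary}
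For framed traffic, Theorem \ref{thm:main} also holds in these two channel models, with $\cC$ the corresponding capacity region. $\hfill\diamond$
\end{corollary}

\section{Conclusions}
\label{sec:concl}

We have shown that heterogeneous deadlines and independent packet losses do not prevent near-optimal scheduling in polynomial time, as long as the density of cells is bounded. After thinning, a bounded number of packets per class is enough to decide which classes to serve. With observed Markov traffic, neither frames nor advance notice of arrivals is needed.

We do not know whether the colocated case can be solved exactly in polynomial time, or with polynomial dependence on $1/\epsilon$. Success probabilities that vary within a window are also left open, as is an $O(1/\epsilon)$ deficit bound in polynomial time for Markov traffic.

\appendices

\section{Proof of Lemma \ref{lem:load}}

Consider a policy that serves only class $i$. In slot $t$ it uses fresh randomness to select at most one packet. A class-$i$ packet $j$ with $t\in W_j$ is selected with probability
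\[
x_{jt}=\frac{\rho_j}{2\max\{1,\Lambda_i(t)\}},
\]
and is attempted if it is still pending. These probabilities depend only on arrivals up to slot $t$, and they sum to $\frac12\min\{1,\Lambda_i(t)\}$.

Condition on all arrivals. Packet $j$ is delivered with probability at most $\sum_{t\in W_j}x_{jt}q_j\le D_j\rho_jq_j/2=1/2$. It is therefore attempted in slot $t$ with probability at least $x_{jt}/2$. Summing over $j$ and $t$ shows that the value is at least $\frac14v_iE\sum_t\min\{1,\Lambda_i(t)\}$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:thin}}

We use two classical results on matchings.

\begin{fact}
\label{fact:edf}
Consider a bipartite graph between a finite set of slots and a finite set of items, where each item is adjacent to the slots of that set lying in an interval. Scan the slots in increasing order. Match each slot, when possible, to an unmatched neighbor whose interval ends earliest. The result is a maximum matching (Glover \cite{Glover}). By K\"onig's theorem, the graph has a vertex cover of the same size. $\hfill\diamond$
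\end{fact}

In this appendix $q_j$, $\rho_j$, $\Lambda_i$ and the words loose and tight always refer to $\cA$. Put $\alpha=1/(4P)$.

\subsection{The Converted Policy}

Draw $\phi$ uniformly from $\{1,\ldots,P\}$, and reserve the slots $R_i=\{t\le T:t\equiv\phi+i\pmod P\}$ for class $i$. These sets are disjoint. Each slot lies in $R=\bigcup_iR_i$ with probability $K/P$.

The new policy simulates $\sigma$ on the observed arrivals. If $\sigma$ is a policy for $\cA'$, the thinning is done with private coins. In each slot the new policy acts as follows.
\begin{itemize}
\item In a slot outside $R$, every attempt of $\sigma$ on a tight packet is carried out, and the true outcome is passed to $\sigma$. An attempt on a loose packet of class $i$ is replaced by an attempt on a pending loose packet of class $i$ with the earliest deadline in the real system, if there is one.
\item In a slot of $R_i$, the only real attempt is on a pending loose packet of class $i$ with the earliest deadline, if there is one.
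\item Private coins supply the outcomes of all attempts of $\sigma$ on loose packets, and of its attempts on tight packets in $R$.
\end{itemize}
The interference constraints hold because a class lies within one cell. A tight packet that is pending in the simulation is also pending in reality. For every value of $\phi$, the simulated run has the usual law of $\sigma$. Hence the expected simulated reward outside $R$ is $(1-K/P)\val(\sigma)$.

For each loose packet $j$, draw in advance the number of attempts needed to deliver it. Call this number $X_j$ in the simulated system and $Y_j$ in the real one, with the value $0$ if the packet is deleted there. Given the arrivals of $\cA$, all these variables are independent.

One of $X_j,Y_j$ is geometric with parameter $q_j$. The other is geometric with parameter $M/D_j$ with probability $M\rho_j$, and zero otherwise. Both have mean $\rho_jD_j$. A geometric variable with parameter $q$ has $r$th moment at most $r!/q^r$, and $\rho_j<1/M$. Therefore
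\begin{equation}
\label{eq:mom}
E(X_j/D_j)^r\le r!\,\rho_jM^{1-r},\qquad E(Y_j/D_j)^r\le r!\,\rho_jM^{1-r}\qquad(r=2,4).
\end{equation}

\subsection{A Sample-Path Comparison}

Fix a class $i$. Until the last paragraph of this appendix, all packets are loose packets of that class. Let $S$ be the set of slots outside $R$ in which $\sigma$ attempts one of them. Let $A$ be the number of real attempts on them.

Apply Fact \ref{fact:edf} to the slots $S\cup R_i$, with $Y_j$ items having interval $W_j$ for each $j$. On every sample path the real attempts form the greedy matching, so there is a vertex cover of size $A$. Let $U$ be the union of the windows of the items outside the cover. The cover contains every slot of $(S\cup R_i)\cap U$ and every item whose window is not contained in $U$.

Each maximal interval of $U$ has length greater than $M\ge P$. Thus $|R_i\cap U|\ge|U|/(2P)=2\alpha|U|$, and
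\[
A\ge|S\cap U|+2\alpha|U|+\sum_{j:W_j\not\subseteq U}Y_j .
\]
In every slot of $S\setminus U$, the policy $\sigma$ attempts a packet with $W_j\not\subseteq U$. So
\[
|S|\le|S\cap U|+\sum_{j:W_j\not\subseteq U}X_j .
\]

Set $\xi_j=[(1-\alpha)X_j-Y_j]/D_j$. For a set $J$ of packets, write $\xi(J)$ and $\rho(J)$ for the sums over $J$, and let $J[x,y]=\{j\in J:r_j\ge x,\ \tau_j\le y\}$. Let $J_t=\{j:t\in W_j\}$. The last two inequalities give
\[
(1-\alpha)|S|-A\le\sum_{t=1}^T\Big[\xi(\{j\in J_t:W_j\not\subseteq U\})-2\alpha\mathbf 1\{t\in U\}\Big].
\]
If $t\notin U$, the set in the summand is $J_t$. If $t$ lies in the maximal interval $[x,y]$ of $U$, it is $J_t\setminus J_t[x,y]$. Consequently
\begin{equation}
\label{eq:path}
A\ge(1-\alpha)|S|-\sum_tZ_t,\qquad
Z_t=\max\Big\{\xi(J_t),\ \max_{x\le t\le y}\xi(J_t\setminus J_t[x,y])-2\alpha\Big\}.
\end{equation}
The variables $Z_t$ do not involve $S$ or $U$, so the adaptivity of $\sigma$ plays no further role.

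\subsection{The Expected Error}

Condition on the arrivals of $\cA$. We claim that
\begin{equation}
\label{eq:Z}
E Z_t\le\frac{\min\{1,\rho(J_t)\}}{5P}.
\end{equation}

The variables $\bar\xi_j=\xi_j+\alpha\rho_j$ are independent and have mean zero. Since $|\xi_j|\le\max\{X_j,Y_j\}/D_j$, the bounds \eqref{eq:mom} give $E\bar\xi_j^2\le4\rho_j/M$ and $E\bar\xi_j^4\le16E\xi_j^4\le768\rho_j/M^3$. For every fixed set $J$,
\[
E\bar\xi(J)^4\le\frac{768\rho(J)}{M^3}+3\Big(\frac{4\rho(J)}M\Big)^2\le\frac{48\rho(J)(1+\rho(J))}{M^2}.
\]

Let $H(J)=\max_{x,y}|\bar\xi(J[x,y])|$. We apply Doob's $L^4$ inequality twice, as in Cairoli's inequality \cite{Cairoli}. The process $\max_x|\bar\xi(J[x,y])|$ is a submartingale as $y$ increases, and $\bar\xi(J[x,T])$ is a martingale as $x$ decreases. Since $(4/3)^8<10$,
\begin{equation}
\label{eq:H}
EH(J)^4\le\frac{480\,\rho(J)(1+\rho(J))}{M^2}.
\end{equation}
We will also use $(a-b)^+\le a^4/b^3$ for $a\ge0$ and $b>0$.

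\emph{Case 1: $\rho(J_t)\le1$.} For all $x\le t\le y$,
\[
\xi(J_t\setminus J_t[x,y])-2\alpha=\xi(J_t)-\bar\xi(J_t[x,y])+\alpha\rho(J_t[x,y])-2\alpha\le\xi(J_t)+H(J_t)-\alpha .
\]
So $Z_t\le\xi(J_t)+(H(J_t)-\alpha)^+$. As $E\xi(J_t)\le0$, inequality \eqref{eq:H} yields $EZ_t\le960\rho(J_t)/(M^2\alpha^3)$.

\emph{Case 2: $\rho(J_t)>1$.} Let $\mathcal F$ consist of $J_t$ and the sets $J_t\setminus J_t[x,y]$ with $x\le t\le y$. Then
\[
Z_t\le\max_{F\in\mathcal F}\big[\bar\xi(F)-\alpha\max\{1,\rho(F)\}\big].
\]
Each $F\in\mathcal F$ has the form $\{j\in J_t:r_j<x\}\cup\{j\in J_t:\tau_j>y\}$, where $x=t+1$ gives $J_t$.

For $s=0,1,\ldots$, let $J^s$ be the union of the sets $F\in\mathcal F$ with $\rho(F)\le2^{s+1}$. This union is covered by at most two of those sets, one with the largest $x$ and one with the smallest $y$. Hence $\rho(J^s)\le2^{s+2}$.

If $2^s\le\max\{1,\rho(F)\}<2^{s+1}$, then $F=J^s\setminus J^s[x,y]$, and so $\bar\xi(F)\le2H(J^s)$. By \eqref{eq:H},
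\[
EZ_t\le\sum_{s\ge0}E\big(2H(J^s)-\alpha2^s\big)^+\le\sum_{s\ge0}\frac{16\cdot480\cdot20\cdot4^s}{M^2\alpha^38^s}=\frac{307200}{M^2\alpha^3}.
\]

Since $M^2\alpha^3=10^8P/64$, both cases give \eqref{eq:Z}.

Finally, multiply \eqref{eq:path} by $v_i$, sum over the classes, and add the reward from tight packets. Using $\rho(J_t)\le\Lambda_i(t)$ and Lemma \ref{lem:load}, the new policy has value at least
\[
(1-\alpha)\Big(1-\frac KP\Big)\val(\sigma)-\frac{4K}{5P}\OPT(\cA).
\]
The lemma follows because $\alpha+K/P\le2K/P\le\delta$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:buffer}}

Here $q_j$ is the success probability in $\cA'$. To run a policy for $\cA''$ in $\cA'$, maintain the buffers and, after a failed attempt on $j$, remove $j$ with probability $(\hat q_j-q_j)/(1-q_j)$. Every attempt then removes $j$ with probability $\hat q_j$, so the value is unchanged.

\subsection{Comparison of the Optimal Values}

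We construct a policy for $\cA''$ that simulates an optimal policy $\sigma$ for $\cA'$. Suppose $\sigma$ attempts a packet $j$ of class $i$.
\begin{itemize}
\item If $j$ is buffered, attempt it. If the attempt removes $j$, report success to $\sigma$ with probability $q_j/\hat q_j$. In all other cases report failure. A packet that is removed while a failure is reported is \emph{spoiled by rounding}.
\item If $j$ is not buffered, report the outcome of a private coin with bias $q_j$. If buffer $i$ holds at least $N/2$ packets, attempt a uniformly random one. If that packet is removed, it is \emph{spoiled by substitution}. If the buffer holds fewer than $N/2$ packets, the slot is \emph{lost} for class $i$.
\end{itemize}
The same joint law results if we first generate the whole run of $\sigma$ in $\cA'$ and then evolve the buffers with fresh coins. In that description, an attempted buffered packet is removed after a success, and with probability $(\hat q_j-q_j)/(1-q_j)$ after a failure.

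The new policy earns what $\sigma$ earns, except in lost slots. Fix a class $i$, and let $u$ be the number of slots covered by its windows in $\cA'$. Each of the two policies makes at most $u$ attempts on this class. In a lost slot, the packet chosen by $\sigma$ has been spoiled, has been evicted, or has expired. We bound the lost slots in four steps.

\emph{1) Packets spoiled by rounding.} An attempt on $j$ spoils it in this way with probability $\hat q_j-q_j$, and at most $D_j$ slots are then lost on $j$. By \eqref{eq:round}, the expected number of such slots is at most $\gamma M\,Eu$.

\emph{2) Packets spoiled by substitution.} Condition on the whole run of $\sigma$. In each slot of $W_j$, packet $j$ is spoiled in this way with probability at most $2\hat q_j/N$. The total probability is at most $4M/N$. So the expected number of attempts of $\sigma$ on such packets is at most $(4M/N)Eu$.

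For an evicted packet $j$, let $e_j$ be the slot of its eviction and let $G_j=\{e_j,\ldots,\hat\tau_j\}$. For an expired packet, let $e_j=\hat\tau_j+1$ and $G_j=\emptyset$. Put $G=\bigcup_jG_j$, so that $|G|\le u$. Every remaining lost slot lies in $G$ or in the \emph{tail} $\{\hat\tau_j+1,\ldots,\tau_j\}$ of an evicted or expired packet.

\emph{3) Lost slots in $G$.} Let $\omega_t=D_j$ if an attempt removes the class-$i$ packet $j$ in slot $t$, and let $\omega_t=0$ if there is no such removal. By \eqref{eq:round}, $E\sum_t\omega_t\le2M\,Eu$.

Let $t\in G$ be lost. Among the evictions in slots up to $t$ of packets with $\hat\tau_j\ge t$, take the last one, and let $s$ be its slot. Immediately after it, the buffer holds $N$ packets whose rounded deadlines are at least $t$. Their windows contain $\{s,\ldots,t\}$, and none of them expires or is evicted before the decision in slot $t$. Since $t$ is lost, more than $N/2$ of them were removed by attempts. Thus
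\[
\omega_s+\cdots+\omega_t\ge\frac N2(t-s+1).
\]

Take this interval for the largest lost $t\in G$, then for the largest lost slot of $G$ before $s$, and so on. This is the covering argument of the one-sided Hardy--Littlewood inequality. The intervals obtained are disjoint and cover all lost slots in $G$. The number of these slots is therefore at most $(2/N)\sum_t\omega_t$, whose mean is at most $(4M/N)Eu$.

\emph{4) Tails outside $G$.} An evicted or expired packet $j$ is in the buffer at $n_j=e_j-r_j$ decision times, so $\sum_jn_j\le Nu$. We have $D_j=n_j+|G_j|+(\tau_j-\hat\tau_j)$. By \eqref{eq:round},
\[
\tau_j-\hat\tau_j\le\frac{\gamma}{1-\gamma}(n_j+|G_j|)\le4\gamma\max\{n_j,|G_j|\}.
\]
The tails with $n_j\ge|G_j|$ have total length at most $4\gamma Nu$.

If $n_j<|G_j|$, let $G'$ be the maximal interval of $G$ that contains $G_j$. The part of the tail outside $G'$ lies within the $\lfloor4\gamma|G'|\rfloor$ slots that follow $G'$. All tails of this kind together cover at most $4\gamma|G|\le4\gamma u$ slots outside $G$.

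Adding the four bounds, the expected number of lost slots is at most
\[
\Big(\gamma M+\frac{8M}N+8\gamma N\Big)Eu\le\frac{16M}N\,Eu .
\]
Every packet of $\cA'$ has load at least $1/M$, so Lemma \ref{lem:load} applied to $\cA'$ gives $v_iEu\le4M\,\OPT(\cA')$. The total expected loss over all classes is thus at most
\[
\frac{64KM^2}{N}\OPT(\cA')=\frac{2K}P\OPT(\cA')\le\delta\,\OPT(\cA').
\]

\subsection{The Dynamic Program}

The problem $\cA''$ is a finite-horizon Markov decision process. Its state consists of the traffic state and the multiset of labels in each buffer. Given this state and the actions, the future does not depend on any other past observation. Backward induction therefore gives a policy that is optimal among all policies.

A packet that is buffered in slot $t$ satisfies $t\le\hat\tau_j<t+D_j<t+2g_j/\gamma$, and $\hat\tau_j$ is a multiple of $g_j$. There are at most $1+\log_2T$ values of $g_j$, so $\hat\tau_j$ takes $O(\gamma^{-1}\ln2T)$ values. Also, $\hat q_j$ takes $O(\gamma^{-2}\ln2T)$ values. Hence at most $\Gamma=O(\gamma^{-3}\ln^22T)$ labels can occur in slot $t$.

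For every positive integer $r$ we have $(\ln2T)^r\le r!\cdot2T$. The number of buffer configurations in slot $t$ is therefore at most
\[
(\Gamma+1)^{KN}\le O(\gamma^{-3})^{KN}\,(2KN)!\cdot2T=2^{\poly(K/\delta)}\,T .
\]
Each state has at most $(N+1)^K$ actions, and each action has at most $2^K$ outcomes.

The expectation over the arrivals of a slot is computed in stages, one link at a time and, within a batch, one packet and one thinning coin at a time. A stage records only the traffic state, the buffer configuration, the link, the batch and the position in the batch. This multiplies the work by a polynomial in the size of $\cA$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:frame}}

Let $\delta=\epsilon/11$, $h=\lceil1/\delta\rceil$, $m=\kappa h^2$ and $s=\lceil\log_{1+\delta}(m/\delta)\rceil$. Discard packets of reward zero. Round every other reward down to an integer power of $1+\delta$, and call the exponent its \emph{level}. Divide the levels into consecutive \emph{bands} of $s$ levels.

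Draw $\phi_1,\phi_2,\phi_3$ independently and uniformly modulo $h$. Delete the packets of every cell whose position $(x,y)$ has $\lfloor x\rfloor\equiv\phi_1$ or $\lfloor y\rfloor\equiv\phi_2$. The other cells form square \emph{blocks} of at most $m$ cells, and different blocks do not interfere. Also delete the packets in bands whose index is congruent to $\phi_3$. Each run of $h-1$ surviving bands is a \emph{group}.

A block and a group define a frame problem $\cA$ whose classes are the pairs of a cell and a level. It has $K\le msh=\poly(\kappa/\epsilon)$ classes. At most $n_0$ of these problems contain a packet from the lists.

Each such problem can simulate an optimal policy for the whole instance and carry out only its own attempts. Every packet survives the deletions with probability at least $1-3\delta$. Hence
\begin{equation}
\label{eq:split}
E_\phi\sum_{\cA}\OPT(\cA)\ge\frac{1-3\delta}{1+\delta}\OPT .
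\end{equation}

For each $\cA$, Lemma \ref{lem:thin} gives $\OPT(\cA')\ge(1-2\delta)\OPT(\cA)$. Compute an optimal policy for $\cA''$, view it as a policy for $\cA'$ by Lemma \ref{lem:buffer}, and convert it by Lemma \ref{lem:thin}. We get a policy $\sigma_{\cA}$ for $\cA$ with
\begin{equation}
\label{eq:core}
\val(\sigma_{\cA})\ge\big[(1-\delta)^2(1-2\delta)-\delta\big]\OPT(\cA)\ge(1-5\delta)\OPT(\cA).
\end{equation}

Now simulate all the policies $\sigma_{\cA}$ together. In each slot and block, carry out the attempts of the highest group that proposes any. Give all other attempts private outcomes.

Let $v$ be the rounded reward of one attempt that is carried out. The $r$th group below is separated from it by at least $rs$ levels, so its rewards are at most $(\delta/m)^rv$. Each group proposes at most $m$ attempts. The suppressed attempts in this block and slot are therefore worth at most
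\[
mv\sum_{r\ge1}(\delta/m)^r\le2\delta v .
\]
So the real reward is at least $1/(1+2\delta)$ times the total simulated reward. With \eqref{eq:split} and \eqref{eq:core}, the value is at least
\[
\frac{(1-3\delta)(1-5\delta)}{(1+\delta)(1+2\delta)}\OPT\ge(1-11\delta)\OPT=(1-\epsilon)\OPT .
\]
The operation count follows from Lemmas \ref{lem:thin} and \ref{lem:buffer}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:drift}}

Let $z_k$ be the traffic state in the first slot of frame $k$, and let $\nu$ be the stationary distribution. For framed traffic we use a single dummy state. Let $\mathcal H_k$ be the history of the earlier frames together with $z_k$. It does not include the arrivals of frame $k$.

Let $\Phi_z(\pi)$ be the optimal value of the frame problem with weights $\pi$ and initial state $z$, under the true probabilities. For framed traffic it is averaged over what is revealed at the start of the frame.

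\emph{Step 1: A comparison vector.} We show that there are vectors $x(z)\in[0,T]^L$ with
\begin{equation}
\label{eq:comp}
\pi\cdot x(z)\le\Phi_z(\pi)\ \text{ for all }z\text{ and }\pi\ge0,\qquad \sum_z\nu(z)x(z)\ge(1-\epsilon)T\mu .
\end{equation}

Consider Markov traffic and a scheduler that achieves $\mu$. Let the vector $y(s)$ count, for each link, the packets that both arrive and are delivered in slots $s,\ldots,s+T-1$. Given the earlier history and $z(s)=z$, the scheduler's treatment of the packets arriving in these slots is a policy for the frame problem. Its attempts on older packets can be simulated. Thus $\pi\cdot E[y(s)\mid z(s)=z]\le\Phi_z(\pi)$.

Let $(x(z))_z$ be a limit point, as $n\to\infty$, of the vectors
\[
\frac{\sum_{s\le n}E[y(s)\mathbf 1\{z(s)=z\}]}{\sum_{s\le n}\Pr(z(s)=z)} .
\]
It satisfies the first part of \eqref{eq:comp}. A delivery in a slot $t$ with $T\le t\le n$ is counted in $y(s)$ for at least $T-D+1\ge(1-\epsilon)T$ values of $s\le n$. The denominator divided by $n$ tends to $\nu(z)$. This gives the second part.

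For framed traffic, the same argument applies with $s$ restricted to the first slots of frames. It gives $x\ge T\mu$.

\emph{Step 2: Quality of the decisions.} We show that
\begin{equation}
\label{eq:qual}
\pi(k)\cdot E[I(k)\mid\mathcal H_k]\ge(1-\epsilon)\,\pi(k)\cdot x(z_k)-\eta_k,\qquad\text{where }\eta_k\ge0\text{ and }\sum_kE\eta_k<\infty .
\end{equation}
For framed traffic, Theorem \ref{thm:frame} and \eqref{eq:comp} give this with $\eta_k=0$.

For Markov traffic, call frame $k$ \emph{good} if the empirical frequencies are defined and every traffic trajectory of the frame has true and empirical probabilities that are each at least $1-\epsilon/4$ times the other. The expected reward of a fixed policy, given the trajectory, is nonnegative and is the same under both laws. So in a good frame our policy has true value at least
\[
(1-\epsilon/4)^2(1-\epsilon/2)\Phi_{z_k}(\pi(k))\ge(1-\epsilon)\Phi_{z_k}(\pi(k)).
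\]

The probability of a trajectory is a product of at most $T(L+1)$ transition and batch probabilities. Those that are zero have empirical frequency zero. Hence the frame is good once the finitely many positive ones are estimated to within a fixed tolerance.

From any state, the chain reaches any given state within $|\cZ|$ steps with probability bounded away from zero. So every state is visited $\Omega(k)$ times before frame $k$, except with probability $e^{-\Omega(k)}$. The batches and transitions at successive visits to a state are independent and identically distributed. Hoeffding's inequality, with a union bound over the number of visits, shows that frame $k$ is bad with probability $e^{-\Omega(k)}$.

In a bad frame take $\eta_k=T\sum_l\pi_l(k)$, which is $O(k)$ because batches are bounded. Take $\eta_k=0$ otherwise. This proves \eqref{eq:qual}.

\emph{Step 3: The drift.} Let $f(z)=E[\tilde a(k)\mid z_k=z]-(1-\epsilon)x(z)$ and $\bar f=\sum_z\nu(z)f(z)$. By \eqref{eq:comp}, $\bar f\le T[\beta-(1-2\epsilon)\mu]$.

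Both $\tilde a_l(k)$ and $I_l(k)$ lie in $[0,a_l(k)]$. So $\frac12E[\|\tilde a(k)-I(k)\|^2\mid\mathcal H_k]\le B_1T^2$ for a constant $B_1$ that depends only on the traffic. With $V(d)=\frac12\|d\|^2$ and $d(k)=\pi(k)-Tw/\epsilon$, inequality \eqref{eq:qual} gives
\begin{equation}
\label{eq:one}
E[V(d(k+1))-V(d(k))\mid\mathcal H_k]\le B_1T^2+d(k)\cdot f(z_k)+\frac T\epsilon\,w\cdot\big(E[I(k)\mid\mathcal H_k]-(1-\epsilon)x(z_k)\big)+\eta_k .
\end{equation}

We replace $f(z_k)$ by $\bar f$ through the Poisson equation. For Markov traffic, let $Q_T$ be the $T$-step transition matrix. The prime $T$ exceeds $|\cZ|$ and is thus coprime to the period of the chain. Hence $Q_T$ is irreducible, and
\[
\psi=(\mathrm{Id}-Q_T+\mathbf 1\nu)^{-1}(f-\bar f)\quad\text{satisfies}\quad\psi-Q_T\psi=f-\bar f .
\]
As $T\to\infty$ within a residue class coprime to the period, $Q_T$ converges to an irreducible matrix with stationary distribution $\nu$. The inverses above are therefore bounded uniformly in $T$. It follows that $\|\psi(z)\|\le B_2T$, where $B_2$ depends only on the traffic. For framed traffic take $\psi=0$.

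Put $\tilde V_k=V(d(k))+d(k)\cdot\psi(z_k)$. The added term has conditional drift
\[
d(k)\cdot(\bar f-f(z_k))+E[(d(k+1)-d(k))\cdot\psi(z_{k+1})\mid\mathcal H_k].
\]
The last expectation is at most a constant times $T^2$, again depending only on the traffic. Hence \eqref{eq:one} holds for $\tilde V_{k+1}-\tilde V_k$ with $\bar f$ in place of $f(z_k)$, and with a constant $B$ in place of $B_1$.

Sum over $k\le n$, take expectations and divide by $nT$. We have $\tilde V_1=0$ and $\tilde V_{n+1}\ge\frac14\|d(n+1)\|^2-\|\psi(z_{n+1})\|^2$. Also, $\frac1n\sum_{k\le n}Ex(z_k)$ converges to $\sum_z\nu(z)x(z)\ge(1-\epsilon)T\mu$. Rearranging gives \eqref{eq:drift}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}

Apply Lemma \ref{lem:drift} with $\mu=(1+\Delta)\beta$. Since $\epsilon\le\Delta/8$ and $\Delta\le1$,
\[
(1-2\epsilon)\mu-\beta\ge(\Delta-4\epsilon)\beta\ge\frac\Delta2\beta .
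\]
Deliveries cannot exceed arrivals, so $w\cdot\bar I(n)\le w\cdot\lambda+o(1)$. Therefore
\[
\frac{E\|d(n+1)\|^2}{4nT}+\frac\Delta2\,\beta\cdot\bar d(n)\le T\Big(B+\frac{w\cdot\lambda}\epsilon\Big)+o(1).
\]
This proves the bound in part 3. For Markov traffic, Bertrand's postulate gives $T=O(D/\epsilon+|\cZ|)$, and the stated orders follow.

The same inequality shows that $Ed_l(n+1)=O(\sqrt n)$. The update rule gives $\sum_{k\le n}I_l(k)\ge\sum_{k\le n}\tilde a_l(k)-d_l(n+1)$. Taking expectations and dividing by $nT$ proves part 1.

For part 2, let $\mu\in\cC$ satisfy $\mu\ge\beta$, and put $\theta=4\epsilon/\Delta$. Inequality \eqref{eq:drift} is affine in $\mu$, so it also holds for
\[
\mu'=(1-\theta)\mu+\theta(1+\Delta)\beta\ge(1+4\epsilon)\beta .
\]
As $(1-2\epsilon)(1+4\epsilon)\ge1$, the first two terms of \eqref{eq:drift} are then nonnegative. Hence
\[
\liminf_{n\to\infty}w\cdot\bar I(n)\ge(1-2\epsilon)(1-\theta)\,w\cdot\mu-B\epsilon\ge\Big(1-\frac{6\epsilon}\Delta\Big)w\cdot\mu-B\epsilon .
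\]
Taking the supremum over $\mu$ proves part 2.

Each frame problem has size polynomial in $1/\epsilon$ and the size of the system. Part 4 therefore follows from Theorem \ref{thm:frame}. \hfill$\blacksquare$

\end{document}
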